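# Selectivity of a BCM Neuron with Linearly Dependent Inputs: Leverage Conditions, Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Intrator and Cooper (1992) showed that a linear BCM neuron trained on $n$ linearly independent patterns has exactly $n$ stable states, one selective to each pattern. We extend this classification, for the averaged modification equation, to $K$ patterns that span $R^n$ and may be linearly dependent. A fixed point is called selective if exactly one pattern evokes a response of at least half the modification threshold. In every such environment, a selective fixed point is stable and is the only one for its pattern. We give two conditions under which all $K$ selective states exist and no other fixed point is stable. Both involve the statistical leverages $\ell_i$ of the patterns and their probabilities $p_i$, and both hold automatically for independent patterns. The first is $1-\ell_i<\sin^2(\pi/8)\,p_i/p_{\max}$ for all $i$, and no larger constant works for all probabilities. The second applies when the hat matrix of the patterns has small off-diagonal entries. It requires the leverages to exceed an explicit constant, which is optimal for each value of $p_{\max}/p_{\min}$. For equiprobable Gaussian patterns with $n\le K\le 1.77n$, the classification holds with probability tending to one.

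*Keywords:* synaptic plasticity, selectivity, leverage, projection pursuit.

# 1 Introduction

The theory of Bienenstock, Cooper and Munro (1982; BCM) explains the selectivity of cortical neurons by a Hebbian rule with a moving threshold. Intrator and Cooper (1992) wrote a version of this rule as gradient descent on a risk, and used the risk to classify the fixed points. Their main result (their Theorem 5.1) concerns a linear neuron and $n$ linearly independent patterns in $R^n$. It says that the stable states are those that respond to one pattern only. Independence allows the fixed point equation to be solved one pattern at a time. This is no longer possible when there is even one more pattern than there are synapses.

In this paper we classify the stable states of the averaged equation of a linear neuron for a large class of dependent environments. The governing quantities are the leverages of the patterns, familiar from linear regression. They all equal 1 in the independent case, and for $K$ patterns spanning $R^n$ their average is $n/K$.

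For equiprobable patterns the results read as follows. If every leverage exceeds $\cos^2(\pi/8)\approx0.854$, there are exactly $K$ stable states, one selective to each pattern. If the patterns are also sufficiently incoherent, any fixed lower bound on the leverages above a constant $\ell_*\approx0.563$ suffices, and no bound below $\ell_*$ does. Both statements are proved in forms that allow arbitrary probabilities, and in those forms both constants are optimal.

Section 2 recalls the model and earlier work, and Section 3 introduces leverage. Section 4 rewrites the fixed point and stability conditions in terms of the responses. Section 5 proves the main results, Theorems 5.2 and 5.3, together with their sharpness. Section 6 applies them to particular environments. Convergence of trajectories is treated in Appendix A, and two facts about random subspaces in Appendix B.

# 2 Review of the Fixed Point Problem

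## 2.1 The Modification Equation

An *environment* consists of $K\ge2$ patterns $x^{(1)},\dots,x^{(K)}$ spanning $R^n$, presented with probabilities $p_i>0$. A neuron with weight vector $m$ has response $c=x\cdot m$ and threshold $\Theta=E[c^2]$. The risk and the averaged modification equation are

$$R(m)=-\tfrac13E[c^3]+\tfrac14E^2[c^2],\qquad \dot m=-\nabla R=E[c(c-\Theta)x].\tag{2.1}$$

Stability always means Lyapunov stability for (2.1). The stable equilibria of the gradient descent flow of a real analytic function are exactly its local minima (Absil and Kurdyka, 2006).

At a nonzero fixed point, call pattern $i$ *active* if its response $c_i$ is at least $\Theta/2$, that is, if it lies on the rising branch of $c(c-\Theta)$. The fixed point is *selective to $i$* if $i$ is its only active pattern. We shall see that then $c_i\ge\Theta$. A nonzero fixed point is *semistable* if the Hessian of $R$ is positive semidefinite there.

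We call an environment **fully selective** if:

1. each pattern has exactly one fixed point selective to it, and the Hessian is positive definite there;
2. the Hessian has a negative eigenvalue at every other nonzero fixed point;
3. the origin is unstable.

Such an environment has exactly $K$ stable states.

## 2.2 Linearly Independent Inputs

When $K=n$, every response at a fixed point is $0$ or $\Theta$, and the environment is fully selective. This is the Intrator–Cooper theorem.

Castellani et al. (1999) carried the classification over to nonlinear neurons with lateral interactions. Lawlor and Zucker (2014) proved convergence of a triplet version of the rule for mixtures with linearly independent means. Udeigwe et al. (2017) studied the effect of a finite threshold time constant, and Froc and van Rossum (2019) the speed of convergence. To our knowledge, the general classifications of stable states in this literature all assume independence.

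## 2.3 Related Results on Tensors

After whitening, the nonzero stable states correspond to the local maxima of positive value of a cubic form on the sphere. Independent patterns give an orthogonally decomposable cubic (Anandkumar et al., 2014; Lawlor and Zucker, 2014). Some symmetric dependent configurations, notably the regular simplex, have also been analyzed (Muller et al., 2021; Czaplinski et al., 2022).

The closest results for general dependent configurations concern *fourth* moments. Ge and Ma (2017) count the local maxima of a random overcomplete tensor within a superlevel set. Sanjabi et al. (2019) exclude spurious optima for nearly orthogonal components. Qu et al. (2019) do so for incoherent unit norm tight frames of redundancy up to about 3, a bound that they do not claim is sharp.

Lemma 4.1 below is a quantitative form of the test on two large responses used by Sanjabi et al. Section 5.3 follows the plan of Qu et al., which is to find negative curvature at diffuse states and to solve approximate scalar equations at the others. The cubic risk raises a further difficulty, because negative responses contribute to the curvature with the stabilizing sign. Controlling this effect is the main work of Section 5.

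# 3 Leverage as a Measure of Linear Dependence

Let $B=E[xx^T]$. The *hat matrix* of the environment (see Hoaglin and Welsch, 1978) is

$$P_{ij}=\sqrt{p_ip_j}\;x^{(i)}\cdot B^{-1}x^{(j)} .$$

It is an orthogonal projection of rank $n$, and invertible linear maps of the inputs leave it unchanged. The *leverage* of pattern $i$ is $\ell_i=P_{ii}$. Thus $\sum_i\ell_i=n$ and $\sum_{j\ne i}P_{ij}^2=\ell_i(1-\ell_i)$. Put

$$q_i=\frac{p_i}{p_{\max}},\qquad \Lambda=\frac{p_{\max}}{p_{\min}},\qquad \delta=\max_i\frac{1-\ell_i}{q_i},\qquad \chi=\max_{i\ne j}|P_{ij}| .$$

We call $\chi$ the *coherence*. For independent patterns $P=I$, so $\delta=\chi=0$ whatever the angles and probabilities.

Give $R^K$ the inner product $\langle f,g\rangle=\sum_iq_if_ig_i$, with norm $\|\cdot\|$. Products of vectors are taken entrywise. Let $V$ be the space of response vectors $(x^{(i)}\cdot m)_{i\le K}$, and let $W=V^\perp$. Let $e_i$ be the indicator of $i$ divided by $\sqrt{q_i}$. The $e_i$ form an orthonormal basis, in which the projection onto $V$ has matrix $P$. We write $P$ for this operator as well.

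For $w\in W$ we have $q_iw_i^2=\langle w,(I-P)e_i\rangle^2\le(1-\ell_i)\|w\|^2$. Hence

$$\max_iw_i^2\le\delta\|w\|^2\qquad(w\in W).\tag{3.1}$$

Also $(Pf)_i=\sum_jP_{ij}\sqrt{q_j/q_i}\,f_j$. Since $\sqrt{q_j/q_i}\le\Lambda q_j$, this gives

$$|(Pf^2)_i-\ell_if_i^2|\le\Lambda\chi\|f\|^2\qquad(f\in R^K).\tag{3.2}$$

# 4 Formulation in Terms of the Responses

We measure responses in units of the threshold, and write

$$y=c/\Theta,\qquad w=y^2-y,\qquad z=1-2y,\qquad H(h)=\sum_iq_iz_ih_i^2 .$$

Note that $z_i^2=1+4w_i$, and that $i$ is active exactly when $z_i\le0$.

**Proposition 4.1** *The nonzero fixed points correspond one to one with the nonzero $y\in V$ such that $w\in W$, that is, with the nonzero solutions of $y=Py^2$. At such a point:*

*(a) The Hessian is positive semidefinite (definite) if and only if $H$ is positive semidefinite (definite) on $V\cap y^\perp$.*

*(b) If the point is semistable, then $H(h)\ge-\langle y,h\rangle^2/\|y\|^2$ for all $h\in V$.*

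*(c) If $H$ is positive definite on some hyperplane of $V$, then the Hessian is positive definite.*

*Proof* The fixed point equation says that $c(c-\Theta)\in W$. Division by $\Theta^2$ gives $w\in W$. Conversely, $y$ determines $\Theta=1/E[y^2]$ and $c=\Theta y$.

The second derivative of $R$ in a direction with response vector $h$ is

$$E[(\Theta-2c)h^2]+2E^2[ch]=p_{\max}\Theta\left\{H(h)+2\langle y,h\rangle^2/\|y\|^2\right\}.$$

For $h\in V$ we have $\langle zy,h\rangle=\langle y-2y^2,h\rangle=-\langle y,h\rangle$. So if $h=ty+h'$ with $h'\in V\cap y^\perp$, then

$$H(h)=-t^2\|y\|^2+H(h'),\tag{4.1}$$

and the expression in braces equals $t^2\|y\|^2+H(h')$. This proves (a) and (b).

If $H(h')\le0$ for some nonzero $h'\in V\cap y^\perp$, then by (4.1) $H\le0$ on the plane spanned by $y$ and $h'$. Every hyperplane of $V$ contains a nonzero vector of this plane, which proves (c). ♢

From now on we identify a nonzero fixed point with its vector $y$. The relation $\langle y,w\rangle=0$ is the *balance equation*

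$$\sum_iq_iy_i^2(1-y_i)=0,\qquad\text{equivalently}\qquad\sum_iq_i(z_i+1)(z_i-1)^2=0.\tag{4.2}$$

It shows that the set $T=\{i:y_i\ge1\}$ is not empty. We write $s_i=q_iy_i^2/\|y\|^2$ for the share of pattern $i$ in the threshold. The shares sum to 1.

**Lemma 4.1** *Let $y$ be a nonzero fixed point with $z_j\le\zeta$ for all $j$, where $\zeta>0$. Let $S$ be a pair of patterns with $z_i<0$, and let $P_S$ be the corresponding $2\times2$ block of $P$. If*

$$P_S\succ\mathrm{diag}\left(\frac{\zeta}{\zeta-z_i}\right)_{i\in S},$$

*then $y$ is not semistable.*

*Proof* Since $P_S$ is invertible, the vectors $Pe_i$, $i\in S$, span a plane in $V$. For $h\ne0$ in this plane, put $\eta_i=\langle h,e_i\rangle$ for $i\in S$. Then

$$\|h\|^2=\eta^TP_S^{-1}\eta<\sum_{i\in S}\frac{\zeta-z_i}{\zeta}\,\eta_i^2 .$$

Hence $H(h)\le\zeta\|h\|^2-\sum_{i\in S}(\zeta-z_i)\eta_i^2<0$. The plane contains a nonzero vector orthogonal to $y$, so Proposition 4.1(a) applies. ♢

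# 5 Analysis of the Fixed Points for Dependent Inputs

We begin with what is true in every environment. We then treat patterns of high leverage, and finally incoherent patterns of moderate leverage.

## 5.1 Arbitrary Inputs

**Theorem 5.1** *In every environment:*

*(a) The Hessian is positive definite at every selective fixed point.*

*(b) At most one fixed point is selective to a given pattern.*

*(c) At a semistable fixed point, at most $K-n+1$ patterns have $c_i>\Theta/2$.*

*Proof* (a) If $y$ is selective to $i$, then $H$ is positive definite on $\{h\in V:h_i=0\}$. Apply Proposition 4.1(c).

(b) Let $y$ and $y'$ be selective to $i$, and put $a=y_i\ge1$ and $a'=y_i'\ge1$. The fixed point equations give

$$C:=\langle y,y'\rangle=\langle y^2,y'\rangle=\langle y,y'^2\rangle .$$

Since $|t|\le1-t$ for $t\le1/2$, the balance equation gives

$$\sum_{j\ne i}q_j|y_j|^3\le q_ia^2(a-1)<q_ia^3,$$

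and likewise for $y'$. By Hölder's inequality, $\sum_{j\ne i}q_jy_j^2|y_j'|<q_ia^2a'$. Therefore $C>0$.

The inner product of $1-y-y'$ with each of $y^2$, $yy'$ and $y'^2$ equals $-C$. So for $h=a'y-ay'$,

$$\sum_jq_j(1-y_j-y_j')h_j^2=-C(a-a')^2 .$$

Here $h_i=0$, and $1-y_j-y_j'>0$ for $j\ne i$. Both sides must therefore vanish. Thus $a=a'$ and $h=0$, so $y=y'$.

(c) The space $V\cap y^\perp$ has dimension $n-1$. If $K-n+2$ patterns had $z_i<0$, it would contain a nonzero vector supported on them, and $H$ would be negative at that vector. ♢

If a nonzero fixed point $m$ exists, then $R(tm)=\Theta^2(t^4/4-t^3/3)<0$ for small $t>0$, so the origin is unstable. To prove full selectivity it is therefore enough to show two things: *every pattern has a selective fixed point, and every semistable fixed point is selective.*

## 5.2 Inputs of High Leverage

Throughout this subsection $D=4+2\sqrt2$, so that $1/D=\sin^2(\pi/8)$.

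**Proposition 5.1** *If $\delta<1/D$, every pattern has a selective fixed point.*

*Proof* Fix $i$. If $W=0$, take for $y$ the indicator of $i$. Otherwise let $\mathcal C=\{w\in W:\max_j|w_j|\le1/4\}$, a compact convex neighborhood of $0$ in $W$. For $w\in\mathcal C$, define a solution $y=y(w)$ of $y^2-y=w$ by

$$y_i=\tfrac12\left(1+\sqrt{1+4w_i}\right),\qquad y_j=\tfrac12\left(1-\sqrt{1+4w_j}\right)\quad(j\ne i).$$

With $a=(1+\sqrt2)/2$ we have $0<y_i\le a$, and $0<1-y_j\le a$ for $j\neq i$. Hence $y_jw_j=-w_j^2/(1-y_j)\le-w_j^2/a$ for $j\ne i$. On the boundary of $\mathcal C$, inequality (3.1) then gives

$$a\langle y,w\rangle\le q_i\left(\frac{a^2}4+\frac1{16}\right)-\|w\|^2\le\frac D{16}-\frac1{16\delta}<0 .$$

So the continuous field $w\mapsto(I-P)y(w)$ has negative inner product with $w$ on the boundary. Its linear homotopy to $-w$ has no zero there. By Brouwer degree, the field vanishes at an interior point. At that point $y\in V$, $y_i>1/2$, and $y_j<1/2$ for $j\ne i$. ♢

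For the converse we need a bound on the size of a nonzero fixed point $y$. Define $\omega$ and $b\ge0$ by $\omega=\max_i|w_i|=b(1+b)$. Then $-b\le y_i\le1+b$ for all $i$. By the balance equation,

$$F:=\sum_{i\in T}q_iy_i^2(y_i-1)=\sum_{j\notin T}q_jy_j^2(1-y_j).$$

Each term $q_iy_iw_i$ of the first sum is at most $(1+b)\omega$.

In $\|w\|^2=\sum_iq_iy_i^2(1-y_i)^2$, use $y_i-1\le b$ on $T$, and $1-y_j=(1+b)-(b+y_j)$ off $T$. Together with (3.1) this gives

$$\omega^2\le\delta\|w\|^2,\qquad\|w\|^2\le(1+2b)F-\sum_{j\notin T}q_jy_j^2(1-y_j)(b+y_j).\tag{5.1}$$

All terms of the last sum are nonnegative.

The next lemma rests on a conflict. A second response above threshold can be stabilized only by large negative responses, and the balance equation limits their total size.

**Lemma 5.1** *If $\delta<1/D$ and $y$ is semistable, then $T$ has one element.*

*Proof* Suppose $|T|\ge2$, and let pattern 1 have the largest share in $T$. For $i\in T\setminus\{1\}$ we then have $s_i\le1/2$. Put $t_i=y_i-1$ and $b_j=\max(-y_j,0)$.

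Proposition 4.1(b) with $h=Pe_i$ reads $\ell_i-2\sum_jy_jP_{ij}^2\ge-s_i$. Therefore

$$\sum_{j\ne i}P_{ij}^2b_j\ge\ell_i^2-\tfrac12\ell_i-\tfrac14+\ell_i^2t_i .$$

Let $\pi_{ij}=DP_{ij}^2$ for $j\ne i$, and $\pi_{ii}=0$. This matrix is symmetric, and its row sums are $D\ell_i(1-\ell_i)\le q_i\le1$. Since $\ell_i\ge1-1/D=(2+\sqrt2)/4$, we have

$$D\left(\ell_i^2-\tfrac12\ell_i-\tfrac14\right)\ge\frac{\sqrt2}4>\frac13,\qquad D\ell_i^2>4 .$$

Thus $\sum_j\pi_{ij}b_j\ge\frac13+4t_i$ for $i\in T\setminus\{1\}$. In particular $b\ge1/3$.

The function $g(t)=t^2(1+t)$ is convex and increasing on $[0,\infty)$, with $g(0)=0$. Moreover, for $t\ge0$,

$$g(\tfrac13+4t)-7t(1+t)^2=\tfrac4{27}-3t+18t^2+57t^3>0,$$

because $18t^2-3t\ge-1/8$. Jensen's inequality now gives

$$\sum_j\pi_{ij}g(b_j)\ge g(\tfrac13+4t_i)\ge7q_iy_i^2(y_i-1).$$

Sum over $i\in T\setminus\{1\}$, and use the bound on the column sums of $\pi$:

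$$7\left[F-q_1y_1^2(y_1-1)\right]\le\sum_jq_jg(b_j)\le F .$$

Hence $F\le\frac76(1+b)\omega$. By (5.1), $D\omega^2\le\frac76(1+2b)(1+b)\omega$. Dividing by $\omega^2$ gives $D\le\frac76(2+1/b)\le35/6$, which is false. ♢

**Theorem 5.2** *Suppose that*

$$1-\ell_i<\sin^2(\pi/8)\,\frac{p_i}{p_{\max}}\qquad\text{for every }i .$$

*Then the environment is fully selective. At each of the $K$ stable states, every response satisfies*

$$|c_j(c_j-\Theta)|\le\frac{\delta(1-\delta)}{(1-2\delta)^2}\,\Theta^2 .\tag{5.2}$$

*Proof* The hypothesis says that $\delta<1/D$, so the selective states exist by Proposition 5.1.

Let $y$ be semistable. By Lemma 5.1 we may take $T=\{1\}$, so $F\le(1+b)\omega$. Then (5.1) gives $b\le\delta(1+2b)$, that is,

$$b\le\frac{\delta}{1-2\delta}<b_*:=\frac1{D-2}=\frac{\sqrt2-1}2 .$$

This proves (5.2). It also gives $\omega<b_*(1+b_*)=1/4$, and $z_j\le1+2b<\sqrt2$ for all $j$.

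Suppose that pattern 2 is active as well, and put $u=2y_2-1$. Then

$$u^2\ge1-4\omega=1-\frac{b(1+b)}{b_*(1+b_*)}\ge1-\frac b{b_*}>0 .$$

We claim that $q_2/u\le1+\sqrt2$. This is clear if $u\ge1/2$. If $u<1/2$, then $1/2<y_2<3/4$, so $y_2^3(1-y_2)\ge1/16$. Keeping the term $j=2$ in (5.1), we obtain

$$\frac{q_2}{16}\le(1+2b)(1+b)\omega-D\omega^2=(1+b)\,\omega\left(1-\frac b{b_*}\right)\le\frac{1+\sqrt2}8\,u^2 .$$

Since $u<1/2$, the claim follows.

Now $|z_1|\ge1$ and $|z_2|=u$, so

$$\sum_{i=1}^2(1-\ell_i)\left(1+\frac{\sqrt2}{|z_i|}\right)\le\delta\left[(1+\sqrt2)+1+\sqrt2(1+\sqrt2)\right]=\delta D<1 .$$

Let $S=\{1,2\}$ and $N=\mathrm{diag}\big(|z_i|/(\sqrt2+|z_i|)\big)_{i\in S}$. The left side is the trace of the positive semidefinite matrix $N^{-1/2}(I-P_S)N^{-1/2}$. Hence $I-P_S\prec N$. This is the hypothesis of Lemma 4.1 with $\zeta=\sqrt2$, and it contradicts semistability. So $y$ is selective. ♢

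For independent patterns $\delta=0$, and (5.2) forces every response to be $0$ or $\Theta$. We recover the Intrator–Cooper theorem for (2.1).

### 5.2.1 Sharpness of the constant

Both parts of the classification can fail immediately above $\sin^2(\pi/8)$.

**Proposition 5.2** *Let $\delta_0>\sin^2(\pi/8)$. Among environments of eight patterns in $R^7$ with $\delta<\delta_0$:*

*(a) there is one in which none of the six most probable patterns is active at any fixed point;*

*(b) there is one with a stable fixed point at which two patterns have $c_i>\Theta/2$.*

*Proof* Take $q=(1,1,1,1,1,1,M-6,\epsilon)$, with $6<M<7$ and $0<\epsilon<1$. Let $x^{(1)},\dots,x^{(7)}$ be the standard basis, and let $x^{(8)}=\epsilon^{-1}\sum_{j\le7}q_jx^{(j)}$.

Then $W$ is spanned by $(1,\dots,1,-1)$. So $1-\ell_i=q_i/(M+\epsilon)$ and $\delta=1/(M+\epsilon)$. The conditions $w\in W$ and $y\in V$ become

$$|z_1|=\dots=|z_7|=\alpha,\quad|z_8|=\beta,\quad\alpha^2+\beta^2=2,\quad\sum_{j\le7}q_jz_j-\epsilon z_8=M-\epsilon .$$

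(a) If one of the first six patterns is active, the last equation gives $M-\epsilon\le\sqrt2(M-2+\epsilon)$. But $\sqrt2(M-2)<M$ whenever $M<D$. So it suffices to take $M$ slightly below $D$, and then $\epsilon$ small.

(b) Take $z=(-\alpha,\alpha,\dots,\alpha,-\beta)$ with $\alpha=\sqrt{2-\beta^2}$. This is a fixed point when

$$M=\frac{2\alpha-\epsilon(1+\beta)}{\alpha-1},$$

and this value tends to $D$ as $\epsilon,\beta\to0$.

Fix a small $\epsilon$. At $\beta=0$ the form $H$ is positive definite on $\{h\in V:h_1=0\}$, because $h_8$ is determined by $h_1,\dots,h_7$. By Proposition 4.1(c) the Hessian is positive definite. By continuity it remains so for small $\beta>0$. ♢

## 5.3 Incoherent Inputs

When the coherence is small, much lower leverage suffices. Let

$$\Phi(t)=t(t+1)(t-1)^2 .$$

This function increases from $0$ to $\infty$ on $[1,\infty)$. For $u\ge1$, let $v(u)\ge1$ be the solution of $\Phi(v)=\Lambda\Phi(-u)$, and define

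$$\ell_*(\Lambda)=\sup_{u>1}\frac{v(u)}{u+v(u)} .\tag{5.3}$$

For $u>1$ we have $(u-1)^4\le\Phi(u)<\Phi(-u)\le(u+1)^4$. Hence $u<v(u)\le1+\Lambda^{1/4}(u+1)$, and $1/2<\ell_*(\Lambda)<1$.

For $\Lambda=1$ the constant can be located from the identity

$$\frac{\Phi(ru)-\Phi(-u)}{u(r+1)}=(r-1)(r^2+1)u^3-(r^2-r+1)u^2-(r-1)u+1 .$$

For $r=1.29$ this cubic is negative at $u=1.28$. For $r=1.291$ its minimum over $u>0$ is positive (about $0.0010$, near $u=1.28$). Thus $1.29<\sup v(u)/u\le1.291$, and

$$0.5633<\ell_*(1)<0.5636 .$$

The key step is a majorization inequality. It says that a diagonal form can be nonnegative on a subspace of high leverage only if its positive entries dominate its negative ones. The proof uses the principal vectors of a pair of subspaces (see Halmos, 1969). We write $t_+=\max(t,0)$.

**Lemma 5.2** *Let $\Pi$ be a real orthogonal projection matrix with all $\Pi_{ii}\ge\ell$, where $0<\ell<1$, and put $r=\ell/(1-\ell)$. Let $Z=\mathrm{diag}(z_i)$ satisfy $\Pi Z\Pi\succeq0$. Then for every $\tau\ge0$,*

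$$r\sum_i(-rz_i-\tau)_+\le\sum_j(z_j-\tau)_+ .$$

*Proof* Let $A=\{i:-rz_i>\tau\}$, which we may assume is not empty. On $A$ we have $z_i<0$.

Let $\xi_k$ be an orthonormal eigenbasis of the block $\Pi_A$, extended by zero, with eigenvalues $\lambda_k\in[0,1]$. Write $\Pi\xi_k=\lambda_k\xi_k+\eta_k$. Then $\eta_k$ vanishes on $A$, and $\eta_k^T\eta_k=\lambda_k(1-\lambda_k)$. The hypothesis applied to $\Pi\xi_k$ gives

$$\eta_k^TZ\eta_k\ge\lambda_k^2\sum_{i\in A}|z_i|\,\xi_k(i)^2 .\tag{5.4}$$

In particular $\lambda_k<1$, since otherwise $\eta_k=0$ while the right side is positive.

The vectors

$$\frac{(I-\Pi)\xi_k}{\sqrt{1-\lambda_k}}=\frac{(1-\lambda_k)\xi_k-\eta_k}{\sqrt{1-\lambda_k}}$$

are orthonormal and lie in the range of $I-\Pi$. The matrix $U=\mathrm{diag}((z_j-\tau)_+)$ is positive semidefinite, vanishes on $A$, and satisfies $U\succeq Z-\tau I$. Using (5.4), we get

$$(1-\ell)\,\mathrm{tr}\,U\ge\mathrm{tr}\,[U(I-\Pi)]\ge\sum_k\frac{\eta_k^TU\eta_k}{1-\lambda_k}\ge\sum_{i\in A}\sum_k\xi_k(i)^2\left[\frac{|z_i|\lambda_k^2}{1-\lambda_k}-\tau\lambda_k\right].$$

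For fixed $i\in A$, the weights $\xi_k(i)^2$ sum to 1, and the mean of $\lambda_k$ under them is $\Pi_{ii}$. The function $\lambda^2/(1-\lambda)$ is convex on $[0,1)$. So the inner sum is at least

$$\Pi_{ii}\left[\frac{|z_i|\,\Pi_{ii}}{1-\Pi_{ii}}-\tau\right]\ge\ell\,(r|z_i|-\tau).$$

Division by $1-\ell$ completes the proof. ♢

**Proposition 5.3** *In every environment, a semistable fixed point has a pattern $i$ with $s_i\ge\ell_i-\ell_*(\Lambda)$.*

*Proof* Suppose not. The projection onto $V\cap y^\perp$ has diagonal entries $\ell_i-s_i$. Their minimum $\ell$ then satisfies $\ell_*(\Lambda)<\ell<1$. So $r=\ell/(1-\ell)$ satisfies $ru>v(u)$, and hence

$$\Phi(ru)>\Lambda\Phi(-u)\qquad\text{for all }u\ge1 .\tag{5.5}$$

By Proposition 4.1(a), Lemma 5.2 applies to this projection.

Let $\psi(t)=(t+1)(t-1)^2$ for $t\ge1$, and $\psi(t)=0$ for $t<1$. Then

$$\psi(t)=\int_1^\infty(t-\tau)_+(6\tau-2)\,d\tau .$$

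Integrate the inequality of Lemma 5.2 over $\tau\ge1$ against the positive weight $6\tau-2$. With $u_i=-z_i\ge1$ for $i\in T$, this gives

$$\sum_{i\in T}\frac{\Phi(ru_i)}{u_i}=r\sum_{i\in T}\psi(ru_i)\le\sum_j\psi(z_j).$$

On the other hand, the balance equation (4.2) and the bounds $1/\Lambda\le q_j\le1$ give

$$\sum_j\psi(z_j)\le\Lambda\sum_jq_j\psi(z_j)\le\Lambda\sum_{i\in T}(u_i-1)(u_i+1)^2=\Lambda\sum_{i\in T}\frac{\Phi(-u_i)}{u_i}.$$

Since $T$ is not empty, these two inequalities contradict (5.5). ♢

**Theorem 5.3** *Suppose that*

$$\min_i\ell_i>\ell_*(\Lambda)+100\Lambda\chi .$$

*Then the environment is fully selective. At the stable state selective to $i$,*

$$|\ell_ic_i-\Theta|\le\Theta/10,\qquad|c_j|\le\Theta/10\quad(j\ne i).$$

*Proof* Put $\epsilon=\min_i\ell_i-\ell_*(\Lambda)$. Then $0<\epsilon<1/2$, every leverage exceeds $1/2$, and $\Lambda\chi<\epsilon/100<1/200$.

*Semistable points are selective.* Let $y$ be semistable, and let $Y=\max_i|y_i|$. Proposition 5.3 gives $\|y\|^2\le Y^2/\epsilon$. Since $y=Py^2$, inequality (3.2) yields

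$$|y_i-\ell_iy_i^2|\le Y^2/100\qquad\text{for all }i .$$

At an index where $|y_i|=Y$ this gives $Y^2/2-Y\le Y^2/100$, so $Y^2<5$. Hence $|y_i|\,|1-\ell_iy_i|\le1/20$ for all $i$. There are thus two kinds of pattern:

- If $\ell_iy_i\le1/2$, then $|y_i|\le1/10$.
- If $\ell_iy_i>1/2$, then $y_i>1/2$ and $|1-\ell_iy_i|\le1/10$.

In both cases $z_i\le\zeta:=1.2$. A pattern of the second kind has $\zeta-z_i\ge2y_i\ge1.8/\ell_i$, so

$$\frac{\zeta}{\zeta-z_i}\le\frac23\ell_i<\ell_i-\chi .$$

For every pair $S$ we have $P_S\succeq\mathrm{diag}(\ell_i-\chi)_{i\in S}$. By Lemma 4.1 there is at most one pattern of the second kind. Since $T$ is not empty, there is exactly one. So $y$ is selective and obeys the stated bounds.

*Existence.* Fix $i$, and consider the compact convex set

$$\mathcal C=\Big\{y\in R^K:\ |\ell_iy_i-1|\le\tfrac1{10},\quad|y_j|\le\tfrac16\ \ (j\ne i),\quad\sum_{j\ne i}q_jy_j^2\le9\Big\}.$$

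On $\mathcal C$ we have $0.9\le y_i\le2.2$ and $\|y\|^2<14$. By (3.2), the numbers $\rho_j=(Py^2)_j-\ell_jy_j^2$ satisfy $|\rho_j|\le0.07$ for all $j$. Define a continuous map $\Gamma$ on $\mathcal C$ by

$$\Gamma_i(y)=\frac{1-\rho_i/y_i}{\ell_i},\qquad\Gamma_j(y)=(Py^2)_j\quad(j\ne i).$$

Then $|\ell_i\Gamma_i-1|\le0.07/0.9<1/10$, and $|\Gamma_j|\le1/36+0.07<1/6$ for $j\neq i$.

To check the last constraint, write $y^2=y_i^2\sqrt{q_i}\,e_i+f$, where $\|f\|\le3/6$. The part of $Pe_i$ off coordinate $i$ has norm $\sqrt{\ell_i(1-\ell_i)}\le1/2$. So the part of $Py^2$ off coordinate $i$ has norm at most $2.2^2/2+1/2<3$.

Thus $\Gamma$ maps $\mathcal C$ into itself, and it has a fixed point by Brouwer's theorem. This point satisfies $y=Py^2$ and is selective to $i$. ♢

This theorem also covers every independent environment, since there $\ell_i=1$ and $\chi=0$.

### 5.3.1 Sharpness of the constant

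**Proposition 5.4** *Let $\Lambda\ge1$, $\ell<\ell_*(\Lambda)$ and $\chi_0>0$. For every sufficiently large $k$ there is an environment with $p_{\max}/p_{\min}=\Lambda$, all leverages above $\ell$, and $\chi<\chi_0$, which has a stable fixed point with $c_i>\Theta$ for $k$ patterns.*

*Proof* Choose $u>1$, $v=v(u)$ and $\lambda>0$ with $\ell<\lambda<v/(u+v)$. Take a group of $k$ patterns with $q_i=1$, and a group of $k'=\lceil kv/u\rceil$ patterns with $q_j=1/\Lambda$.

Set $z=-u$ on the first group and $z=v_k$ on the second. Here $v_k>1$ is determined by the balance equation,

$$\psi(v_k)=\frac{\Lambda k\,\Phi(-u)}{uk'},$$

so $v_k\to v$. The corresponding vectors $y$ and $w$ are constant on each group and orthogonal to each other, and $y>1$ on the first group.

Let $L$ and $L'$ be the spaces of vectors with zero sum supported on the first and the second group. Let $J:L\to L'$ be a linear isometric embedding, and put

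$$V=\mathrm{span}(y)\ \oplus\ \{\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,J\xi:\xi\in L\}\ \oplus\ (L'\ominus JL).$$

This is the response space of an environment: take as patterns the rows of a matrix whose columns form a basis of $V$. Since $w\perp V$, the vector $y$ is a fixed point.

A vector of $V\cap y^\perp$ has the form $h=\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,J\xi+\eta$, with $\eta\in L'\ominus JL$. For such a vector,

$$H(h)=[(1-\lambda)v_k-\lambda u]\,\|\xi\|^2+v_k\|\eta\|^2 .$$

For large $k$ this form is positive definite, so $y$ is stable.

Extend $J$ by zero on $L^\perp$, and let $\Pi_y$, $\Pi_L$, $\Pi_{L'}$ be the projections onto $\mathrm{span}(y)$, $L$, $L'$. The hat matrix is

$$P=\Pi_y+\lambda\Pi_L+\sqrt{\lambda(1-\lambda)}\,(J+J^T)+\Pi_{L'}-\lambda JJ^T .$$

The entries of $\Pi_y$ are $O(1/k)$. Those of $\Pi_L$ and $\Pi_{L'}$ are within $1/k$ of the identity on the respective group.

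Choose $J$ uniformly at random. By Appendix B, with probability tending to one, all entries of $J$ are $o(1)$, and $JJ^T$ is entrywise within $o(1)$ of $u/v$ times the identity on the second group. Then $\chi\to0$. The leverages tend uniformly to $\lambda$ on the first group, and to $1-\lambda u/v>\lambda$ on the second. ♢

# 6 Application to Various Environments

## 6.1 Circular Environments

Suppose that $K$ equiprobable patterns are permuted cyclically by a linear map of $R^n$, as in a model of equally spaced orientations. Then $V$ is invariant under the cyclic shift, so all leverages equal $n/K$. By Theorem 5.2 the environment is fully selective whenever

$$K<(4-2\sqrt2)\,n\approx1.17n .$$

This holds however strongly neighboring patterns overlap, provided they span $R^n$.

## 6.2 Random Environments

**Corollary 6.1** *Let $n\le K\le1.77n$. Draw $K$ patterns independently from a Gaussian distribution on $R^n$, with any mean and any nonsingular covariance, and present them with equal probabilities. Then the environment is fully selective with probability tending to one as $n\to\infty$.*

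*Proof* After an invertible linear map of the inputs, the covariance is $I$ and the mean is $(t,0,\dots,0)$. Then $V$ is spanned by $a=g_1+t\mathbf 1$ and $g_2,\dots,g_n$, where the $g_j$ are independent standard Gaussian vectors in $R^K$.

By Chebyshev's inequality and the Gaussian tail bound, with probability $1-O(1/K)$,

$$\|a\|^2\ge K(1+t^2)/2,\qquad\max_ia_i^2\le2t^2+8\log K .$$

So the projection onto $a$ has entries $O(\log K/K)$, uniformly in $t$.

Given $a$, the rest of $P$ is a uniformly random projection of rank $n-1$ in $a^\perp$. By Appendix B, $\max_i|\ell_i-n/K|$ and $\chi$ tend to zero in probability. Since $n/K\ge1/1.77>0.5649$ and $\ell_*(1)<0.5636$, Theorem 5.3 applies. ♢

# 7 Discussion

For the averaged equation of a linear BCM neuron, the one to one correspondence between patterns and stable states does not require linear independence. It persists under either of two leverage conditions, which allow the number of patterns to exceed the number of synapses by a fixed proportion. Both conditions can be checked directly from the hat matrix.

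The optimality statements have definite limits. The constant $\sin^2(\pi/8)$ is the best one valid for all probabilities, but we have not determined the best constant for equal probabilities. The constant $\ell_*(\Lambda)$ is optimal for each $\Lambda$ as the coherence tends to zero, while the factor 100 has not been optimized. The examples of Proposition 5.4 are specially constructed, so Gaussian environments may remain fully selective beyond $1.77n$.

With dependent inputs, the individual updates need not vanish at a fixed point of the averaged equation. The resulting fluctuations of the stochastic rule are not studied here.

# Appendix

## A Convergence of the Averaged Equation

**Proposition A.1** *In a fully selective environment, for almost every $m_0$ with $R(m_0)<0$, the solution of (2.1) starting at $m_0$ converges to one of the $K$ selective states.*

*Proof* Since $B$ is positive definite, $R(m)\to\infty$ as $|m|\to\infty$, so forward trajectories are bounded. A bounded trajectory of a real analytic gradient flow converges to a critical point (Łojasiewicz, 1984). The limit is not the origin, because $R(m_0)<0$ and $R$ does not increase.

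For a $C^1$ map with everywhere invertible derivative, the initial points whose orbits converge to a fixed point with an eigenvalue of modulus greater than 1 form a null set (Lee et al., 2019). Apply this to the time one map of (2.1). Every nonzero equilibrium that is not selective has such an eigenvalue, because the Hessian has a negative one. ♢

The condition $R(m_0)<0$ holds, for example, when the patterns are nonnegative and the initial weights are positive and sufficiently small.

## B Entries of Random Projections

Let $\theta$ be uniform on the unit sphere of $R^N$, and let $f$ be 1-Lipschitz on that sphere. Lévy's inequality states that

$$\Pr\{|f(\theta)-Ef(\theta)|\ge t\}\le2e^{-\kappa Nt^2}$$

for an absolute constant $\kappa>0$ (Vershynin, 2018, Section 5.1). For fixed vectors $a,a'$ of norm at most 1, it has two consequences. Each holds outside an event of probability $O(N^{-3})$.

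1. If $J$ is a uniformly random isometric embedding into $R^N$, then $a\cdot Ja'=O(\sqrt{\log N/N})$. Indeed $Ja'$ has a uniform direction, and we take $f$ linear.

2. If $\Pi$ is a uniformly random projection of rank $k$ in $R^N$, then $a\cdot\Pi a'=(k/N)\,a\cdot a'+O(\sqrt{\log N/N})$. For a unit vector $a=a'$, the quantity $a\cdot\Pi a$ has the law of $|\Pi_0\theta|^2$ for a fixed projection $\Pi_0$ of rank $k$, and we take $f=|\Pi_0\theta|^2/2$. The general case follows by scaling and polarization.

In Proposition 5.4 and Corollary 6.1, these estimates are applied to the projections of the basis vectors $e_i$ onto the relevant subspaces. There are $O(N^2)$ pairs, so with probability tending to one the estimates hold for all entries at once.
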